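# An order barrier for the input-to-state gain of discretised linear hyperbolic systems with boundary disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional linear hyperbolic system with constant speeds, diagonal damping, dissipative boundary feedback and a boundary disturbance $b$ is discretised by a linear, explicit, one-step, dissipative scheme of order $p$ with standard boundary closures. We compare the gain of the system, that is, the largest squared $L^2$-norm reachable from rest with $|b|\le1$, with the gain of the scheme. If the distinct travel times are rationally independent, the discrete gain converges to the exact one for $p=1$, and for any $p$ it exceeds the exact one by a factor of at most $\pi/2$ in the limit. Convergence fails for every such scheme with $p\ge2$, already for systems with speeds $\pm1$. For these speeds the worst limiting ratio is exactly $\pi/2$ if $p$ is even, and lies strictly between $1$ and $1.27$ if $p\ge3$ is odd. An explicit $4\times4$ system has gain at most $4.02$, while every even-order scheme of this class gives at least $4.5$ in the limit.

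## 1 Introduction

Let $W=[W^+,W^-]^\top\in\mathbb R^m\times\mathbb R^{k-m}$ solve
$$
\partial_tW+\Lambda\,\partial_xW+\Pi W=0,\qquad (x,t)\in[0,1]\times[0,\infty). \tag{1}
$$
Here $\Lambda=\operatorname{diag}\{\Lambda^+,-\Lambda^-\}$ with constant positive diagonal matrices $\Lambda^\pm$, and $\Pi=\operatorname{diag}\{\gamma_1,\dots,\gamma_k\}$ with constants $\gamma_i\ge0$. The disturbance $b(t)\in\mathbb R^k$ enters through
$$
\begin{bmatrix}W^+(0,t)\\W^-(1,t)\end{bmatrix}=K\begin{bmatrix}W^+(1,t)\\W^-(0,t)\end{bmatrix}+Mb(t),\qquad K=\begin{bmatrix}0&K^-\\K^+&0\end{bmatrix}, \tag{2}
$$
where $M\neq0$ is diagonal. Input-to-state stability (ISS) in the $L^2$-norm is an estimate
$$
\|W(\cdot,t)\|^2\le C_1e^{-\eta t}\|W(\cdot,0)\|^2+C_b\sup_{0\le s\le t}|b(s)|^2 . \tag{3}
$$

Boundary stabilisation of such systems is surveyed in [2], and ISS is established in [3, 4]. Discrete Lyapunov functions for the undisturbed problem are studied in [5, 6]. In [6], raising the order of the scheme is found to bring the discrete decay rate closer to the exact one. Weldegiyorgis and Banda [1] prove (3) together with its analogue for the first-order upwind scheme with time splitting. Their Lyapunov function gives nearly the same $C_b$ for the system and the scheme, but it need not give the best one. Hillebrecht and Unger [7] obtain valid ISS gains from finite-dimensional approximations of analytic semigroups, a setting that excludes (1).

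We ask how far the result of [1] can be improved. Does the *best* constant $\Gamma_J$ on a mesh of $J$ cells tend to the best constant $\Gamma$ of the system? Can the order $p$ be raised without losing this property? We consider linear, explicit, one-step, dissipative schemes, and systems (1)–(2) that satisfy the stability condition of [1]. If the distinct travel times are rationally independent, the first answer is yes for $p=1$. The second answer is no. Taking the supremum over such systems with speeds $\pm1$, we obtain the following for each fixed scheme.

| order of the scheme | $\sup\,\limsup_{J\to\infty}\Gamma_J/\Gamma$ |
|---|---|
| $p=1$ (e.g. upwind) | $1$ |
| $p\ge3$ odd | strictly between $1$ and $1.27$ |
| $p$ even (e.g. Lax–Wendroff, Beam–Warming) | exactly $\pi/2$ |

The disturbances responsible oscillate on the scale $\Delta x^{p/(p+1)}$, so the number of grid points per oscillation tends to infinity.

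The closest classical results are Godunov's barrier for monotone schemes [8] and Thomée's characterisation of maximum-norm stability [9]. Neither decides the present question, in which the input is measured in $L^\infty$ and the state in $L^2$. The even-order schemes are unstable in the maximum norm, yet their gains stay bounded. The odd-order schemes are stable in that norm, yet for $p\ge3$ their gains can fail to converge to $\Gamma$. To our knowledge, the limit of the optimal gain has not been studied before for these schemes.

Several known tools are used. The constant $\pi/2$ is that of the little Grothendieck inequality, which is known to be sharp [10]. What is new here is that numerical dispersion reaches it. We also use normal mode analysis [11, 12], transference in the spirit of [13], the Talbot effect [14], and a comparison of characteristic functions as in [15].

Section 2 describes the exact gain. Section 3 introduces the schemes and bounds their gains. Section 4 contains the examples, and Section 5 concludes.

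## 2 Preliminaries and analytical results

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for $L^2$-norms and operator norms. Let $\lambda_i>0$ be the modulus of the $i$-th speed and $\tau_i=1/\lambda_i$ its travel time. Let $\mathbf t=(t_1,\dots,t_\ell)$ list the *distinct* travel times, and put $E=\operatorname{diag}\{e^{-\gamma_i\tau_i}\}$. Replacing $x$ by $1-x$ in $W^-$ turns (1)–(2) into
$$
\partial_tw_i+\lambda_i\partial_xw_i+\gamma_iw_i=0,\qquad w(0,t)=Kw(1,t)+Mb(t). \tag{4}
$$
Two assumptions on the system will be used.

- **A1.** $\|DKED^{-1}\|<1$ for some positive diagonal matrix $D$.
- **A2.** The numbers $t_1,\dots,t_\ell$ are linearly independent over $\mathbb Q$.

**Definition 1 (Gain).** The gain $\Gamma$ is the supremum of $\|W(\cdot,T)\|^2$ over all $T>0$ and all solutions with $W(\cdot,0)=0$ and $|b(t)|\le1$.

**Remark 1.**

1. For (1)–(2), A1 is equivalent to the matrix hypotheses of [1, Theorem 1]. In the variables (4), these ask for weights $P_i>0$ and a number $\xi_0>0$ such that $\lambda_iP_i'<2\gamma_iP_i$ and
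$$(1+\xi_0)K^\top\operatorname{diag}\{\lambda_iP_i(0)\}K\le\operatorname{diag}\{\lambda_iP_i(1)\}.$$
They give A1 with $D_i^2=\lambda_iP_i(0)$. Conversely, take $P_i=\tau_iD_i^2e^{(2\gamma_i\tau_i-\mu)x}$ with $\mu,\xi_0>0$ small.
2. Every constant $C_b$ in (3) is at least $\Gamma$. Under A1, linearity and exponential stability show that every $C_b>\Gamma$ is possible.
3. A2 holds when all speeds have the same modulus, and also for almost every $\Lambda$.

For $z\in\mathbb C^\ell$, let $Z$ be the diagonal matrix whose $i$-th entry is $z_l$ when $\tau_i=t_l$. Define real matrices $A_\alpha$ by
$$
(I-KEZ)^{-1}M=\sum_{\alpha\in\mathbb N_0^\ell}A_\alpha z^\alpha .
$$
Cauchy's estimate on the unit torus gives $\|A_\alpha\|\le C\|DKED^{-1}\|^{|\alpha|}$, where $|\alpha|=\sum_l\alpha_l$. Hence $\sum_\alpha\|A_\alpha\|<\infty$ under A1.

**Proposition 1.** *Assume A1. Then $\Gamma=\|\mathcal T\|^2$, where $\mathcal T:L^\infty((0,\infty);\mathbb R^k)\to L^2((0,1);\mathbb R^k)$ is given by*
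$$
(\mathcal Tv)_i(x)=e^{-\gamma_i\tau_ix}\sum_\alpha\big(A_\alpha v(\tau_ix+\alpha\cdot\mathbf t)\big)_i . \tag{5}
$$
*The norm is unchanged if $v$ is restricted to $C_c^\infty((0,\infty))$.*

**Proof.** Put $v(s)=b(T-s)$ and $g(s)=w(0,T-s)$, both extended by zero for $s>T$. Along characteristics,
$$w_i(x,T-s)=e^{-\gamma_i\tau_ix}g_i(s+\tau_ix).$$
Inserting this in the boundary condition and iterating gives $w(\cdot,T)=\mathcal Tv$. Every $v$ with $|v|\le1$ is an almost everywhere limit of $C_c^\infty$ functions with the same bound, and (5) is continuous under such limits. ∎

The next lemma is the little Grothendieck inequality. We repeat its usual Gaussian proof [10] to cover $\mathbb R^k$-valued inputs.

**Lemma 1.** *Assume A1. If $\sum_a|v_a(s)|^2\le1$ almost everywhere, then $\sum_a\|\mathcal Tv_a\|^2\le\frac\pi2\Gamma$.*

**Proof.** We may assume that the family is finite. By (5), $\mathcal T$ is the adjoint of an operator $\mathcal T_*:L^2\to L^1$ of norm $\sqrt\Gamma$. A centred Gaussian vector $Y\in\mathbb R^k$ satisfies
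$$\mathbb E|Y|\ge|(\mathbb E|Y_i|)_i|=\sqrt{2/\pi}\,(\mathbb E|Y|^2)^{1/2}.$$
Let $f_a=\mathcal Tv_a$, and let $\chi_a$ be independent standard Gaussian variables. Then
$$
\sum_a\|f_a\|^2\le\int_0^\infty\Big(\sum_a|\mathcal T_*f_a|^2\Big)^{1/2}ds\le\sqrt{\tfrac\pi2}\;\mathbb E\Big\|\mathcal T_*\sum_a\chi_af_a\Big\|_{L^1}\le\Big(\tfrac\pi2\Gamma\sum_a\|f_a\|^2\Big)^{1/2}.\qquad∎
$$

## 3 Numerical discretisation and bounds for the discrete gain

Let $\Delta x=1/J$ and keep $\Delta t/\Delta x$ fixed. Constants $C$ are independent of $J$, and $o(1)$ refers to $J\to\infty$. Each component of (4), with its index $i$ suppressed, is advanced by a transport step followed by an Euler step for the source:
$$
u_j^{n+1}=(1-\gamma\Delta t)\sum_{l=-r}^{q}a_lu^n_{j+l},\qquad 0\le j\le J-1. \tag{6}
$$
Here $r\ge1$, $q\ge0$, $a_{-r}\ne0$, and $a_q\neq0$ if $q>0$. Given the inflow values $g^n$, the ghost cells and the outflow values $o^n$ are defined by
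$$
u^n_{-l}=\sum_{h\ge0}\beta_{l,h}\,g^{n-h}\ \ (1\le l\le r),\qquad(\nabla^{k_b}u^n)_j=0\ \ (J\le j<J+q),\qquad o^n=\sum_{h\ge1}\beta'_h\,u^n_{J-h}. \tag{7}
$$
The sums are finite, with $\sum_h\beta_{l,h}=\sum_h\beta'_h=1$. The operator $\nabla$ is the backward difference in $j$, and $k_b\ge1$. Thus extrapolation of any order is allowed at both ends. The components are coupled by
$$
g^n=Ko^n+Mb^n\quad(n\ge0),\qquad g^n=0\quad(n<0). \tag{8}
$$
All coefficients are real and independent of $J$. Components with the same $\lambda_i$ use the same coefficients. Put $a(\kappa)=\sum_la_l\kappa^l$ and $\nu=\lambda\Delta t/\Delta x$.

- **A3.** For each component, the scheme is dissipative and has exact order $p\ge1$. That is, $|a(e^{\mathrm i\theta})|<1$ for $0<|\theta|\le\pi$, and for some real $d\neq0$,
$$
a(e^w)=\exp\big(-\nu w+d\,\nu^{p+2}w^{p+1}+O(w^{p+2})\big)\quad\text{as }w\to0 .
$$

For $0<\nu<1$, the scheme of [1] satisfies A3 with $p=1$ and $d=(1-\nu)/(2\nu^2)$. Its closures are $u_{-1}^n=g^n$ and $o^n=u^n_{J-1}$. In the same range, the Lax–Wendroff and Beam–Warming schemes satisfy A3 with $p=2$.

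**Definition 2 (Discrete gain).** The discrete gain $\Gamma_J$ is the supremum of $\Delta x\sum_i\sum_{j=0}^{J-1}|u^n_{i,j}|^2$ over all $n$ and all solutions of (6)–(8) with zero initial data and disturbances bounded by $1$.

The constant $C_b$ in any discrete version of (3) is at least $\Gamma_J$.

Two lemmas precede the main estimate. The first concerns a single component with prescribed inflow. Let $G_j(z)$ be the transfer function from $g$ to $u_j$, a power series in $z^{-1}$. Put $G(x,z)=G_{\lfloor Jx\rfloor}(z)$ for $0<x<1$, and let $G(1,z)$ be the transfer function from $g$ to $o$. Define
$$
\delta=\Delta t\,J^{1/(p+1)} .
$$

**Lemma 2.** *Assume A3. For some $\delta_0>0$ and all large $J$, the $G_j$ are holomorphic in $|z|>1-\delta_0$. For fixed $\mu\in\mathbb C$ they are bounded on $|z|=|e^{-\mu\Delta t}|$, uniformly in $j$ and large $J$. There are functions $V(x,\omega)$, independent of $\gamma$, with $|V|\le1$ and $V(x,0)=1$, that have the following properties.*

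*(a) For fixed $x\in(0,1]$ and $\mu\in\mathbb C$, uniformly in $\omega\in\mathbb R$,*
$$
G\big(x,e^{-(\mu+\mathrm i\omega)\Delta t}\big)=e^{(\mu+\mathrm i\omega-\gamma)\tau x}\,V(x,\omega)+o(1).
$$
*The formula for $x=1$ also holds for each outflow ghost cell.*

*(b) For fixed $x$ and $\xi\in\mathbb R$, we have $V(x,\xi/\delta)\to\exp(xd(\mathrm i\xi)^{p+1})$.*

*(c) If $p$ is odd, one may take $V(1,\omega)=e^{\mathrm i\omega X_J}|V(1,\omega)|$ with real numbers $X_J\to0$. If $p=1$, one may instead take $V(1,\omega)=\mathbb Ee^{\mathrm i\omega X_J}$ with real random variables $X_J\to0$ in probability.*

**Proof.** Put $z'=z/(1-\gamma\Delta t)$. The transformed scheme is the recurrence $z'u_j=\sum_la_lu_{j+l}$, with characteristic equation $a(\kappa)=z'$.

*Roots.* Let $|z'|\ge1$. Since $|a_0|<1$, there are $r+q$ roots, all nonzero. If $z'\ne1$, none lies on the unit circle, by A3. Rouché's theorem for large $z'$ and continuity show that $r$ roots lie inside the circle and $q$ outside. We call them left and right roots.

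At $z'=1$ the only root on the circle is the simple root $1$. By A3, its continuation $\kappa(z')$ satisfies
$$
\log\kappa(e^{-w})=w/\nu+dw^{p+1}+O(w^{p+2}), \tag{9}
$$
so it is a left root.

Fix $R>1$ larger than the norms of the iteration matrices with $g=0$ and $\gamma=0$. For $|z'|>R$ the transformed problem is solved by a Neumann series. By compactness, there are $\delta_0>0$ and $1<\rho_1<\rho_2$ such that, for $1-\delta_0\le|z'|\le R$, the left roots lie in $|\kappa|<\rho_1$ and the right roots in $|\kappa|>\rho_2$.

*Solvability.* Split a solution of the recurrence as $u^L+u^R$ according to these two groups. The part $u^L$ is determined by $Y_L=(u^L_{-r},\dots,u^L_{-1})$. Since $1$ is not a right root, $\nabla$ is invertible on the right solutions. So $u^R$ is determined by $Y_R=((\nabla^{k_b}u^R)_j)_{J\le j<J+q}$. Bounding the powers of the two companion matrices gives
$$
|u^L_j|\le C\rho_1^j|Y_L|,\qquad|u_j^R|\le C\rho_2^{j-J}|Y_R| .
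$$
For unit inflow, the conditions (7) become
$$Y_L+O(\rho_2^{-J})Y_R=\beta(z),\qquad Y_R+O(\rho_1^J)Y_L=0,$$
where $\beta$ is a vector polynomial in $z^{-1}$ with $\beta(1)=(1,\dots,1)$. For large $J$ this system is uniquely solvable, and $Y_L=\beta(z)+O((\rho_1/\rho_2)^J)$. This proves holomorphy.

*Asymptotics.* Fix a small $\theta_0>0$. Define a $2\pi$-periodic function by $\mathcal K(\theta)=\kappa(e^{-\mathrm i\theta})$ for $|\theta|\le\theta_0$ and $\mathcal K(\theta)=0$ for $\theta_0<|\theta|\le\pi$. Since $|\mathcal K(\theta)|<1$ for $0<|\theta|\le\theta_0$,
$$
\sup_{|\theta|\le\pi}|\theta|\,|\mathcal K(\theta)|^j\to0\quad\text{as }j\to\infty. \tag{10}
$$
Let $z=e^{-\mu\Delta t-\mathrm i\theta}$ with $|\theta|\le\pi$. There is a $\rho_0<1$ such that, for large $J$, $u^L_j=O(\rho_0^j)$ when $|\theta|>\theta_0$, and
$$
u_j^L=\big(1+O(|\theta|+\Delta t)\big)\kappa(z')^j+O(\rho_0^j)\qquad\text{when }|\theta|\le\theta_0 .
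$$
The leading coefficient is $1$ because $\beta(1)$ is the data of the constant solution. By (9),
$$
\kappa(z')^j=\mathcal K(\theta)^j\exp\big((\mu-\gamma)\tau j/J+O(|\theta|+\Delta t)\big).
$$
Thus $u^L$ is uniformly bounded. As $k_b\ge1$, the outflow condition gives
$$|Y_R|\le C(|\theta|+\Delta t)|\mathcal K(\theta)|^J+C\rho_0^J,$$
so $u^R\to0$ uniformly by (10). This proves the uniform bound. Using (10) again, it also proves (a) with
$$
V(x,\omega)=e^{-\mathrm i\omega\tau x}\,\mathcal K(\omega\Delta t)^{\lfloor Jx\rfloor}.
$$
Part (b) follows from (9) with $\theta=\xi J^{-1/(p+1)}$, since $J\Delta t/\nu=\tau$.

*Odd orders.* For odd $p$, the bound $|\mathcal K|\le1$ forces $d\,\mathrm i^{p+1}=-|d|$. For small $\theta_0$, (9) then gives
$$
\mathcal K(\theta)^J=\exp\big(\mathrm iJ\theta/\nu-|d|J\theta^{p+1}\big)+o(1)\quad\text{uniformly for }|\theta|\le\pi. \tag{11}
$$
We may therefore replace $\mathcal K^J$ by $e^{\mathrm i\theta n_J}|\mathcal K|^J$, where $n_J=\lfloor J/\nu\rfloor$.

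If $p=1$, let $n_J$ instead be an integer random variable with $\mathbb P(n_J=n)$ proportional to $\exp(-(n-J/\nu)^2/(4dJ))$. By Poisson summation, $\mathbb Ee^{\mathrm i\theta n_J}$ also has the form (11), so it may replace $\mathcal K^J$.

In both cases put $X_J=n_J\Delta t-\tau$. These replacements change $V(1,\cdot)$ by $o(1)$ uniformly, so they preserve (a) and (b). ∎

We now write the scheme in the backward time $s$ of Proposition 1. Put $S_tv(s)=v(s+t)$, and regard a transfer function as an operator by substituting $S_{\Delta t}$ for $z^{-1}$. Under A1, fix $\sigma>0$ with $\|DKED^{-1}\|e^{\sigma\max_i\tau_i}<1$, and let $\mathcal X=L^2(\mathbb R,e^{-2\sigma s}ds)$. On $\mathcal X$, the shift $S_t$ has symbol $e^{(\sigma+\mathrm i\omega)t}$.

Let $H$ be the diagonal matrix of the operators $G(1,\cdot)$ of the $k$ components. By Lemma 2(a), the norm of $DKHD^{-1}$ on $\mathcal X$ is bounded by a constant less than $1$ for large $J$. For $v$ compactly supported in $[0,\infty)$ with $|v|\le1$, put
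$$
g=\sum_{L\ge0}(KH)^LMv,\qquad u_{i,j}=G_{i,j}\,g_i,\qquad\mathcal E(s)=\Delta x\sum_i\sum_{j=0}^{J-1}|u_{i,j}(s)|^2 . \tag{12}
$$
The series is locally finite, and it converges in $\mathcal X$ uniformly in $J$ and $v$. For large $n_0$, the value $u_{i,j}(n\Delta t)$ is the numerical solution at step $n_0-n$ for the disturbance $b^{n_0-n}=v(n\Delta t)$. Hence $\Gamma_J=\sup_v\mathcal E(0)$, and it suffices to use $v$ constant on the intervals $[n\Delta t,(n+1)\Delta t)$.

A *path* $\mathcal P$ is a finite product of operators $G(x,\cdot)$, each belonging to a fixed component and a fixed $x\in(0,1]$. Let $t_{\mathcal P}$, $\gamma_{\mathcal P}$ and $d_{\mathcal P}$ be the sums of $\tau x$, $\gamma\tau x$ and $xd$ over its factors. Let $V_{\mathcal P}$ be the product of their functions $V(x,\cdot)$, acting as a Fourier multiplier on $L^2(\mathbb R)$.

**Lemma 3.** *Assume A1 and A3. Let $\mathcal P$ be a path and $\varphi\in C_c^\infty(\mathbb R)$.*

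*(a) Uniformly in $v\in\mathcal X$,*
$$\|\varphi\,\mathcal Pv-e^{-\gamma_{\mathcal P}}V_{\mathcal P}(\varphi\,S_{t_{\mathcal P}}v)\|\le o(1)\|v\|_{\mathcal X}.$$

*(b) If $v(s)=\varphi(s)e^{\mathrm i\xi s/\delta}$ with $\xi\in\mathbb R$ fixed, then*
$$(\mathcal Pv)(0)=\exp\big(-\gamma_{\mathcal P}+d_{\mathcal P}(\mathrm i\xi)^{p+1}\big)\,v(t_{\mathcal P})+o(1).$$

*Both errors are bounded uniformly in the positions $x$.*

**Proof.** Write $\mathcal P(\mu)$ for the transfer function at $z=e^{-\mu\Delta t}$, and put $\varphi_\sigma=e^{\sigma s}\varphi$. Taking Fourier transforms and using Minkowski's inequality bounds the left side of (a) by
$$
\frac{\|v\|_{\mathcal X}}{2\pi}\int|\widehat{\varphi_\sigma}(\eta)|\,\sup_\omega\Big|\mathcal P(\sigma-\mathrm i\eta+\mathrm i\omega)-e^{(\sigma-\mathrm i\eta+\mathrm i\omega)t_{\mathcal P}-\gamma_{\mathcal P}}V_{\mathcal P}(\omega)\Big|\,d\eta .
$$
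The supremum is uniformly bounded. For each $\eta$ it tends to zero, by Lemma 2(a) with $\mu=\sigma-\mathrm i\eta$. Dominated convergence gives (a).

In (b),
$$(\mathcal Pv)(0)=\frac1{2\pi}\int\hat\varphi(\eta)\,\mathcal P(\mathrm i\eta+\mathrm i\xi/\delta)\,d\eta.$$
Apply Lemma 2(a) with $\mu=\mathrm i\eta$, then Lemma 2(b) and dominated convergence. ∎

**Theorem 1 (Bounds for the discrete gain).** *Assume A1–A3. Then*
$$
\Gamma\le\liminf_{J\to\infty}\Gamma_J\le\limsup_{J\to\infty}\Gamma_J\le\frac\pi2\,\Gamma .
$$
*If $p=1$, then $\Gamma_J\to\Gamma$. If $p$ is odd and all speeds have the same modulus, then*
$$\limsup_{J\to\infty}\Gamma_J\le\tfrac14\big(1+\sqrt{\pi/2}\big)^2\,\Gamma<1.27\,\Gamma.$$

**Proof.** *Step 1: the lower bound.* Fix $v\in C_c^\infty((0,\infty))$ with $|v|\le1$. On $\mathcal X$, the symbol of the map $v\mapsto u_{i,\lfloor Jx\rfloor}$ is uniformly bounded. By Lemma 2(a) with $\omega=0$ and $\operatorname{Re}\mu=\sigma$, it converges pointwise to the corresponding symbol of (4). Fourier inversion gives $u_{i,\lfloor Jx\rfloor}(0)\to(\mathcal Tv)_i(x)$. Fatou's lemma and Proposition 1 give $\liminf\Gamma_J\ge\Gamma$.

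*Step 2: localisation.* Now let $v=v_J$ be any sequence of step functions as described after (12). We must bound $\limsup\mathcal E(0)$. For $\varphi\in C_c^\infty(\mathbb R)$, put
$$
B(s)=\varphi\,S_sv\in L^2(\mathbb R)^k,\qquad\text{so that }\|B(s)\|\le\|\varphi\| .
$$
Let $V_l$ be the multiplier $V(1,\cdot)$ for the travel time $t_l$, and put $V^\alpha=\prod_lV_l^{\alpha_l}$. Apply Lemma 3(a) to the terms of (12). The tails on both sides are uniformly small, so in $L^2(\mathbb R)$ we have
$$
\varphi g=\sum_\alpha A_\alpha V^\alpha B(\alpha\cdot\mathbf t)+o(1), \tag{13}
$$
$$
\varphi\,u_{i,\lfloor Jx\rfloor}=e^{-\gamma_i\tau_ix}\,V(x,\cdot)\sum_\alpha\big(A_\alpha V^\alpha B(\tau_ix+\alpha\cdot\mathbf t)\big)_i+o(1). \tag{14}
$$
In (14), $V(x,\cdot)$ belongs to component $i$. The same formula holds with $x=1$ for the outflow ghost cells.

Fix $\varepsilon>0$. First choose $\varphi=1$ on $[0,3\varepsilon]$ with $\|\varphi\|^2\le4\varepsilon$. Then (7), (13) and (14) give
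$$\int_0^{2\varepsilon}|u_{i,j}|^2ds\le C\varepsilon+o(1)$$
for every ghost cell, with $C$ independent of $\varepsilon$.

The transport step is a contraction on $\ell^2(\mathbb Z)$. Extending the solution by zero beyond the ghost cells, as in [12], therefore gives
$$
\mathcal E(s)\le\mathcal E(s+\Delta t)+\Delta x\sum_{\text{ghost cells}}|u_{i,j}(s+\Delta t)|^2 .
$$
Hence $\mathcal E(0)\le\mathcal E(s)+C\varepsilon+o(1)$, uniformly for $0\le s\le\varepsilon$.

From now on let $\varphi\ge0$ be supported in $(0,\varepsilon)$ with $\|\varphi\|=1$. Average the last inequality against $\varphi^2$. By (14), the bound $|V|\le1$ and bounded convergence in $x$,
$$
\mathcal E(0)\le\mathcal Q+C\varepsilon+o(1),\qquad\mathcal Q=\sum_i\int_0^1e^{-2\gamma_i\tau_ix}\Big\|\sum_\alpha\big(A_\alpha V^\alpha B(\tau_ix+\alpha\cdot\mathbf t)\big)_i\Big\|^2dx. \tag{15}
$$

*Step 3: moving the multipliers into the input.* Fix integers $N\gg L\ge1$. By A2 and Kronecker's theorem, there are $\omega_l\ge1$ such that, modulo $1$, the number $\omega_lt_{l'}$ is within $N^{-2}$ of $1/N$ if $l'=l$, and within $N^{-2}$ of $0$ otherwise. Using fractional parts, define
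$$\mathbf n(s)=\big(\lfloor N\{\omega_ls\}\rfloor\big)_{l}\in\{0,\dots,N-1\}^\ell.$$
Call $s$ *good* if each $N\{\omega_ls\}$ is less than $N-L$ and farther than $L/N$ from the integers. For good $s$,
$$
\mathbf n(s+\alpha\cdot\mathbf t)=\mathbf n(s)+\alpha\qquad\text{whenever }|\alpha|\le L .
$$
The other points of $(0,\max_i\tau_i)$ form a set of measure at most $CL/N$.

Each $V_l$ is the expectation of a random unitary Fourier multiplier $U_l$. Indeed, a number $e^{\mathrm i\theta}\cos\theta'$ in the closed unit disc is the mean of the two numbers $e^{\mathrm i(\theta\pm\theta')}$. If $p=1$, we take for $U_l$ instead the random shift $S_{X_J}$ from Lemma 2(c). With independent copies $U_{l,h}$, put
$$
U(\mathbf n)=\prod_{l=1}^\ell\prod_{h=1}^{n_l}U_{l,h},\qquad\widetilde B(s)=U(\mathbf n(s))B(s).
$$
Independence gives $\mathbb E[U(\mathbf n)^{-1}U(\mathbf n+\alpha)]=V^\alpha$. Thus, for good $s$,
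$$
\sum_{|\alpha|\le L}A_\alpha V^\alpha B(s+\alpha\cdot\mathbf t)=\mathbb E\Big[U(\mathbf n(s))^{-1}\sum_{|\alpha|\le L}A_\alpha\widetilde B(s+\alpha\cdot\mathbf t)\Big].
$$
Let $y$ be the variable of $L^2(\mathbb R)$, and let $\mathcal T$ act in $s$ for each fixed $y$. Unitarity and Jensen's inequality yield
$$
\sqrt{\mathcal Q}\le\big(\mathbb E\|\mathcal T\widetilde B\|^2\big)^{1/2}+C\sum_{|\alpha|>L}\|A_\alpha\|+C\sqrt{L/N}, \tag{16}
$$
where the first norm is taken in $L^2(dx\,dy)$.

*Step 4: general $p$, and $p=1$.* Expand $\widetilde B(s)$ in an orthonormal basis of $L^2(\mathbb R;\mathbb C)$, regarded as a real Hilbert space. Since $\|\widetilde B(s)\|\le1$, Lemma 1 gives $\|\mathcal T\widetilde B\|^2\le\frac\pi2\Gamma$.

If $p=1$, then $U(\mathbf n)$ is a shift by a random amount $X(\mathbf n)$ that tends to zero in probability. So $\widetilde B$ is real, and
$$
|\widetilde B(s)(y)|\le\varphi^*(y):=\max_{\mathbf n}\varphi(y+X(\mathbf n))\qquad\text{for all }s .
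$$
Applying Proposition 1 for each $y$ gives $\|\mathcal T\widetilde B\|^2\le\Gamma\|\varphi^*\|^2$. The quantity $\|\varphi^*\|^2$ is at most $N^\ell$ and tends to $1$ in probability, so its expectation tends to $1$.

In (15) and (16), let $J\to\infty$, $N\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in this order. This gives the upper bound $\frac\pi2\Gamma$ in general, and $\Gamma$ for $p=1$.

*Step 5: odd $p$ and a single travel time $\tau$.* Put $\alpha(s)=\lfloor s/\tau\rfloor$. By Lemma 2(c), $V^{\alpha(s)}B(s)=\frac12(B'(s)+B''(s))$, where
$$
B'(s)=S_{\alpha(s)X_J}B(s),\qquad B''(s)=\big(2|V_1|^{\alpha(s)}-1\big)B'(s).
$$
Hence $\sqrt{\mathcal Q}\le\frac12(\|\mathcal TB'\|+\|\mathcal TB''\|)$. Since $\|B''(s)\|\le1$, Lemma 1 gives $\|\mathcal TB''\|^2\le\frac\pi2\Gamma$.

For $B'$, discard the terms with $\alpha>L$ and use the shift argument of Step 4 with $\varphi^*(y)=\max_{\alpha\le L}\varphi(y+\alpha X_J)$. Letting $J\to\infty$ and then $L\to\infty$ gives $\limsup\|\mathcal TB'\|^2\le\Gamma$. The last claim now follows from (15). ∎

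**Corollary 1.** *Assume A1–A3. If $\rho\ge0$ is integrable and $\|\mathcal Tv\|^2\le\int_0^\infty\rho|v|^2ds$ for all bounded $v$, then $\limsup\Gamma_J\le\int_0^\infty\rho\,ds$ for every $p$.*

**Proof.** In Step 4, sum this inequality over the coordinates of $\widetilde B$ instead of using Lemma 1. ∎

**Remark 2.** Before the supremum of $|b|^2$ is taken, the Lyapunov argument of [1] gives such an inequality. Its weight $\rho$ is a multiple of $e^{-\eta s}$, and $\int\rho$ is the constant $C_b$ obtained there. Under A1–A3, that constant therefore bounds the limiting gain for schemes of every order. This explains why a quadratic Lyapunov analysis does not reveal the barrier proved next.

## 4 Examples and sharpness

In this section a trigonometric polynomial is a finite sum $f(y)=\sum_\xi f_\xi e^{\mathrm i\xi y}$ with real frequencies. Its mean square is $\|f\|_*^2=\sum_\xi|f_\xi|^2$. We call $f$ *admissible* if it is real and $|f|\le1$.

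Let $\Phi_s$ multiply $f_\xi$ by $e^{\mathrm is\xi^{p+1}}$ if $p$ is even, and by $e^{-s\xi^{p+1}}$ if $p$ is odd. Let $d$ be the coefficient in A3 for speed $1$. We fix a real $\vartheta\ne0$ such that $\exp(sd(\mathrm i\vartheta\xi)^{p+1})$ is the symbol of $\Phi_s$. For odd $p$ this is possible because $d\,\mathrm i^{p+1}<0$.

### 4.1 Systems with speeds $\pm1$

Fix $\gamma\ge0$ and a scheme satisfying A3 for speed $1$. Define
$$
R_*=\sup\,\liminf_{J\to\infty}\frac{\Gamma_J}{\Gamma},\qquad R^*=\sup\,\limsup_{J\to\infty}\frac{\Gamma_J}{\Gamma}.
$$
The suprema run over all systems (1)–(2), of any dimension, that have speeds $\pm1$ and $\Pi=\gamma I$ and satisfy A1. For vectors $c_1,\dots,c_N\in\mathbb R^{k_0}$, not all zero, put
$$
[c]=\max_{\pm}\Big|\sum_i\pm c_i\Big|=\max_{|e|=1}\sum_i|c_i\cdot e| .
$$

**Lemma 4.** *Let $s_1,\dots,s_N$ be distinct odd positive integers, and let $f_1,\dots,f_N$ be admissible. Then*
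$$
R_*\ge[c]^{-2}\min_{0\le x\le1}\Big\|\sum_ic_i\,\Phi_{s_i+x}f_i\Big\|_*^2 .
$$

**Proof.** Form a chain of $\max_is_i$ components that move alternately right and left, starting to the right. The first has inflow $\varepsilon b_1$, and each later one receives the outflow of its predecessor. Add $k_0$ left-moving *output* components whose vector of inflows is
$$
\varepsilon^{-1}\sum_ie^{\gamma s_i}c_i\cdot(\text{outflow of chain component }s_i).
$$
As the $s_i$ are odd, $K$ has the form (2). It is strictly triangular in the order just described, so a diagonal scaling gives A1.

The exact output state is $e^{-\gamma x}\sum_ic_iv_1(s_i+x)$, and the chain components are bounded by $\varepsilon$. Therefore
$$
\Gamma\le[c]^2\int_0^1e^{-2\gamma x}dx+\varepsilon^2\max_is_i .
$$

Take $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$. Let the only nonzero component of $v$ be
$$
v_1(s)=\sum_i\psi(s-s_i)\,f_i\big(\vartheta(s-s_i)/\delta\big). \tag{17}
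$$
The supports are disjoint, so $|v|\le1$. The $i$-th path to position $x$ in an output component has $t_{\mathcal P}=s_i+x$ and $d_{\mathcal P}=(s_i+x)d$. By Lemma 3(b), the numerical output state in cell $\lfloor Jx\rfloor$ is
$$
e^{-\gamma x}\psi(x)\sum_ic_i\,(\Phi_{s_i+x}f_i)(\vartheta x/\delta)+o(1).
$$
Bounded convergence and the Riemann–Lebesgue lemma give
$$
\liminf_{J\to\infty}\Gamma_J\ge\int_0^1e^{-2\gamma x}\psi(x)^2\Big\|\sum_ic_i\,\Phi_{s_i+x}f_i\Big\|_*^2dx. \tag{18}
$$
Let $\psi\uparrow1$ and $\varepsilon\to0$. ∎

For even $p$, the one-parameter group $\Phi_s$ can imitate many unrelated operators at once. Tori below carry normalised Lebesgue measure.

**Lemma 5.** *Let $p$ be even. Let $F_1,\dots,F_N$ be real measurable functions on a torus $(\mathbb R/2\pi\mathbb Z)^{n'}$ with $|F_i|\le1$. Let $U_i$ be the Fourier multiplier $(-1)^{Q_i(\mathbf k)}$, where $Q_i$ is a homogeneous polynomial of degree $p+1$ with integer coefficients, or zero. Then*
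$$R_*\ge[c]^{-2}\Big\|\sum_ic_iU_iF_i\Big\|^2.$$

**Proof.** Fejér means preserve the bound $|F_i|\le1$ and converge in $L^2$. We may therefore assume that all frequencies $\mathbf k$ lie in one finite set.

For a large even integer $R$, put $Q=\pi\sum_{j=1}^NR^{-j}Q_j$. On this finite set,
$$R^iQ(\mathbf k)\equiv\pi Q_i(\mathbf k)+O(1/R)\pmod{2\pi}.$$

Choose $\omega^0\in\mathbb R^{n'}$ with algebraically independent entries. The coefficients of the polynomial $\mathbf k\mapsto(\mathbf k\cdot\omega^0)^{p+1}$ are then linearly independent over $\mathbb Q$. By Kronecker's theorem, there are positive multiples $\omega$ of $\omega^0$ for which the coefficients of $(\mathbf k\cdot\omega)^{p+1}$ are arbitrarily close, modulo $2\pi$, to those of $Q$. Hence we can arrange that
$$
\exp\big(\mathrm iR^i(\mathbf k\cdot\omega)^{p+1}\big)=(-1)^{Q_i(\mathbf k)}+O(1/R),\qquad 1\le i\le N,
$$
on the finite set.

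Put $f_i(y)=F_i(y\omega)$ and $s_i=1+R^i$. The frequencies $\mathbf k\cdot\omega$ are distinct, and $\Phi_{1+x}$ preserves $\|\cdot\|_*$. Consequently
$$\Big\|\sum_ic_i\Phi_{s_i+x}f_i\Big\|_*=\Big\|\sum_ic_iU_iF_i\Big\|+O(1/R).$$
Apply Lemma 4 and let $R\to\infty$. ∎

**Theorem 2 (Order barrier).** *For every scheme (6)–(8) satisfying A3 and every $\gamma\ge0$, the following hold.*

*(a) If $p=1$, then $R_*=R^*=1$.*

*(b) If $p$ is even, then $R_*=R^*=\pi/2$.*

*(c) If $p\ge3$ is odd, then $1<R_*\le R^*<1.27$.*

**Proof.** Systems with speeds $\pm1$ satisfy A2. Theorem 1 gives (a) and the upper bounds in (b) and (c).

*Lower bound in (b).* We place many pulses at different positions, so that their sum is bounded by $1$, and let dispersion bring them to the same position.

Let $n=2^h$ and $k_0=3n$. Let $\zeta\in\{0,\pm1\}^{3n}$ have independent entries, equal to $0$ with probability $2/3$ and to each of $\pm1$ with probability $1/6$. We index the vectors by the possible values of $\zeta$ and put $c_\zeta=\mathbb P(\zeta)\,\zeta$. Then $[c]=\max_{|e|=1}\mathbb E|\zeta\cdot e|$.

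The function $\log\frac{2+\cos t}{3}+\frac{t^2}6$ and its derivative vanish at $0$, and its second derivative is
$$\frac{(1-\cos t)^2}{3(2+\cos t)^2}\ge0.$$
So the function is nonnegative. For $|e|=1$ it follows that
$$
\mathbb E\cos(t\,\zeta\cdot e)=\prod_a\frac{2+\cos te_a}{3}\ge\exp(-t^2/6).
$$
The right side is the characteristic function of a centred Gaussian variable with variance $1/3$. The identity $|Y|=\frac2\pi\int_0^\infty(1-\cos tY)\,t^{-2}dt$ therefore gives
$$
[c]^2\le\frac2{3\pi}. \tag{19}
$$

Now work on the torus of dimension $3n+h$, with coordinates $(\theta_a,\theta'_l)$ and frequencies $(k_a,k'_l)$. Put $\chi_a=\operatorname{sign}\sin\theta_a$ and $z_l=\operatorname{sign}\sin\theta'_l$. The vector $z\in\{\pm1\}^h$ takes $n$ values, which serve as the positions.

Let $\zeta'$ be obtained from $\zeta$ by keeping its first $n$ nonzero entries, or all of them if there are fewer. Assign distinct points $z^{\zeta,a}\in\{\pm1\}^h$ to the indices $a\in\operatorname{supp}\zeta'$. Define
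$$
F_\zeta=\sum_{a\in\operatorname{supp}\zeta'}\zeta'_a\,\chi_a\,\mathbf 1[z=z^{\zeta,a}],\qquad Q_\zeta=\sum_{a\in\operatorname{supp}\zeta'}\ \sum_{l:\,z_l^{\zeta,a}=-1}k_a^p\,k'_l .
$$
The indicator functions have disjoint supports, so $|F_\zeta|\le1$.

For $I\subset\{1,\dots,h\}$, every frequency of $\chi_a\prod_{l\in I}z_l$ has $k_a$ odd, $k_l'$ odd for $l\in I$, and all other entries zero. For $a\in\operatorname{supp}\zeta'$, the operator $U_\zeta$ therefore multiplies this function by $\prod_{l\in I}z_l^{\zeta,a}$. Since
$$\mathbf 1[z=z^{\zeta,a}]=n^{-1}\sum_I\prod_{l\in I}z_lz_l^{\zeta,a},$$
we obtain
$$
U_\zeta F_\zeta=\mathbf 1[z=(1,\dots,1)]\sum_a\zeta_a'\chi_a .
$$

The $\chi_a$ are orthonormal and independent of $z$. Bounding the Frobenius norm from below by the trace gives
$$
\Big\|\sum_\zeta c_\zeta U_\zeta F_\zeta\Big\|^2=\frac1n\big\|\mathbb E\,\zeta\zeta'^\top\big\|_{\mathrm F}^2\ge\frac{(\mathbb E\,\zeta\cdot\zeta')^2}{3n^2}.
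$$
The size of $\operatorname{supp}\zeta$ has mean $n$ and variance $2n/3$. Hence
$$\mathbb E\,\zeta\cdot\zeta'=\mathbb E\min\{|\operatorname{supp}\zeta|,n\}\ge n-\sqrt n.$$
Lemma 5 and (19) give $R_*\ge\frac\pi2(1-n^{-1/2})^2$. Let $n\to\infty$.

*Lower bound in (c).* Since $2^{p+1}>4$, a small $s_0>0$ satisfies
$$1-e^{-2^{p+1}s_0}>4(1-e^{-s_0}).$$
On $2\pi$-periodic functions, $\Phi_{s_0}$ is convolution with a smooth even kernel of mean $1$. This kernel takes negative values. Otherwise, integrating $1-\cos2y\le4(1-\cos y)$ against it would contradict the choice of $s_0$. Its normalised $L^1$-norm therefore exceeds $1$. So there is a real continuous periodic $f$ with $|f|\le1$ and $\|\Phi_{s_0}f\|_{L^1}>\|f\|_{L^1}$.

Put $F=(f,\sqrt{1-f^2})$, $e_\theta=(\cos\theta,\sin\theta)$ and $F_\theta=e_\theta\cdot F$. As $|F|=1$, the average of $\|F_\theta\|_{L^1}$ over $\theta\in(0,\pi)$ is $2/\pi$. By continuity at $\theta=0$,
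$$
I_0:=\frac1\pi\int_0^\pi\max\big\{\|F_\theta\|_{L^1},\|\Phi_{s_0}F_\theta\|_{L^1}\big\}\,d\theta>\frac2\pi .
$$
Take $\theta_i=\pi i/N$ and $c_i=e_{\theta_i}/N$, so that $[c]\to2/\pi$ as $N\to\infty$. Let $\Psi_i\in\{\Phi_0,\Phi_{s_0}\}$ attain the maximum at $\theta_i$, and put $f_i=\operatorname{sign}(\Psi_iF_{\theta_i})$. The $\Psi_i$ are self-adjoint, so pairing with $F$ gives
$$
\Big\|\sum_ic_i\Psi_if_i\Big\|\ge\frac1N\sum_i\|\Psi_iF_{\theta_i}\|_{L^1}\to I_0 .
$$
Fix $N$ so large that the left side exceeds $[c]$. Then replace the $f_i$ by Fejér means for which this remains true.

For a large even $R$, put $s_i=2i-1$ if $\Psi_i=\Phi_0$, and $s_i=2i-1+R$ otherwise. Apply Lemma 4 to the functions $f_i((s_0/R)^{1/(p+1)}y)$. In the original variable, $\Phi_{s_i+x}$ acts as $\Phi_{s_0(s_i+x)/R}$. Applied to $f_i$, this tends to $\Psi_if_i$ as $R\to\infty$, uniformly in $x$. Hence $R_*>1$. ∎

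### 4.2 A $4\times4$ system

The systems above are large, but convergence already fails with four components. Take $\Pi=0$, $K^-=0$ and
$$
\Lambda=\operatorname{diag}\{1,\tfrac1{\sqrt5},-1,-1\},\qquad K^+=\begin{bmatrix}-5&-5\\5\sqrt3&-5\sqrt3\end{bmatrix},\qquad M=\operatorname{diag}\{\tfrac1{10},\tfrac1{10},1,0\}. \tag{20}
$$

**Proposition 2.** *The system (20) satisfies A1 and A2, and $\Gamma\le4.02$. For a scheme satisfying A3, we have $\Gamma_J\to\Gamma$ if $p=1$, and $\liminf\Gamma_J\ge4.5$ if $p$ is even.*

**Proof.** The matrix $K$ is strictly triangular, and the distinct travel times are $1$ and $\sqrt5$. So A1 and A2 hold, and Theorem 1 covers $p=1$.

Let $c_0=(1,0)$ and $c_{1,2}=(-\frac12,\pm\frac{\sqrt3}2)$. The exact state of the left-moving components is
$$c_0v_3(x)+c_1v_1(1+x)+c_2v_2(\sqrt5+x).$$
Here $[c]=2$, and each right-moving component is bounded by $1/10$. Thus $\Gamma\le4.02$.

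Let $p$ be even. Use one term of (17) in each of $v_3$, $v_1$ and $v_2$, with delays $0$, $1$ and $\sqrt5$ and profiles $f_0$, $f_1$ and $f_2\equiv-1$. The supports are disjoint. The constant profile is unaffected by the dispersion of the slow component. The computation leading to (18) gives
$$
\liminf\Gamma_J\ge\|c_0f_0+c_1\Phi_1f_1+c_2f_2\|_*^2 .
$$
By Fejér approximation, this also holds for step functions bounded by $1$ with a common period.

Choose the period $2\pi/\xi_1$, where $\xi_1^{p+1}=\pi/2$. Then $\Phi_1$ multiplies the $n$-th harmonic by $\mathrm i^{\,n^{p+1}}$, which equals $1$ for even $n$ and $\mathrm i^n$ for odd $n$. So $\Phi_1$ fixes the even harmonics and shifts the odd ones by a quarter period. Listing values on the four quarters of a period, take
$$
f_0=(-1,1,1,1),\qquad f_1=(1,1,1,-1)=(1,0,1,0)+(0,1,0,-1).
$$
Then
$$\Phi_1f_1=(1,0,1,0)+(1,0,-1,0)=(2,0,0,0).$$
The functions $f_0$, $\Phi_1f_1$ and $f_2$ have mean square $1$ and sum to zero. Their pairwise inner products are therefore $-\frac12$, as are those of the $c_i$. The lower bound equals $3+6\cdot\frac14=4.5$. ∎

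### 4.3 Rationally dependent travel times

Assumption A2 cannot be omitted from Theorem 1. The reason is that viscosity disturbs exact cancellations between delays, an effect studied for physical diffusion in [16].

Take $\Pi=0$. A left-moving component of speed $1$ receives $\varepsilon$ times a scalar disturbance. Its outflow feeds two branches. One is a chain of three components of speed $1$, and the other is a single right-moving component of speed $1/3$. A final left-moving component of speed $1$ receives $\varepsilon^{-1}$ times the difference of the two branch outflows. The matrix $K$ is strictly triangular in this order, so A1 holds. The final component vanishes in every exact solution starting from rest, so $\Gamma\le5\varepsilon^2$.

Apply the upwind scheme with $\Delta t/\Delta x=\nu\in(0,1)$. The two paths to position $x$ in the final component have the same delay $4+x$, but their values of $d_{\mathcal P}$ differ by $3/\nu^2$. Lemma 3(b), applied to $\psi(s-4)\cos(s/\delta)$, bounds $\liminf\Gamma_J$ from below by a positive number independent of $\varepsilon$. Hence $\liminf\Gamma_J/\Gamma$ is unbounded as $\varepsilon\to0$.

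## 5 Conclusion

For constant speeds, diagonal damping, rationally independent distinct travel times and Courant numbers below one, the upwind scheme of [1] reproduces the optimal ISS gain in the limit under the stability condition A1. Among linear, explicit, one-step, dissipative schemes with the closures (7), this property holds exactly for those of first order. At every even order the worst limiting ratio is $\pi/2$.

The exact worst ratio for odd $p\ge3$ is not determined here. The counterexamples lie within the class of systems considered in [1], but Theorem 1 does not cover variable coefficients or non-diagonal sources such as Saint-Venant friction. It also remains open whether nonlinear schemes with limiters can avoid the barrier.
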